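# Hardness of ℓ0 minimization with sparse atoms: exact thresholds and the effect of non-negativity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The standard NP-hardness proofs for ℓ0 minimization use all-one data and binary atoms with three ones. This paper examines how far such instances can be pushed. For binary atoms with $d\ge3$ ones, it is NP-hard to tell whether the all-one vector of length $m$ is a sum of $m/d$ atoms or whether every accurate fit needs nearly $m$ atoms. Conversely, for any data and any non-negative dictionary with at most $d$ non-zeros per atom, the non-negative least-squares ℓ0 problems can be approximated within ratio $d$ in polynomial time. Unless P = NP, this ratio is optimal for $d\ge3$, whereas the signed problem with an error tolerance given as input has no constant ratio even for $d=3$. Finally, for all-one data and binary atoms with two ones, penalized least squares is NP-hard for $0<\lambda<1$ and polynomial for $\lambda\ge1$. Non-negativity constraints move this threshold to $2/15$.**

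## I. INTRODUCTION

Sparse approximation seeks to explain a data vector $y\in\mathbb Q^m$ by a few columns, or atoms, of a dictionary $A\in\mathbb Q^{m\times n}$. Its three usual formulations are

$$\min_{\|y-Ax\|_2\le\epsilon}\|x\|_0,\tag{$\ell_0C$}$$

$$\min_{\|x\|_0\le K}\|y-Ax\|_2^2,\tag{$\ell_0C'$}$$

$$\min_x\ \|y-Ax\|_2^2+\lambda\|x\|_0.\tag{$\ell_0P$}$$

We call these the *signed* problems, and write $(\ell_0C+)$, $(\ell_0C'+)$ and $(\ell_0P+)$ when $x\ge0$ is imposed. The two constrained signed problems were shown to be NP-hard in [1, 2], by reduction from exact cover by 3-sets. Nguyen, Soussen, Idier and Djermoune [3] carried this construction over to $(\ell_0P)$ with $0<\lambda<3$, to $\ell_p$ losses, and to the non-negative problems.

These proofs leave three questions. How large a gap can exact-cover instances produce? Are three non-zeros per atom necessary? Does non-negativity really leave the difficulty unchanged? The questions matter beyond the reduction itself, since non-negative atoms with few non-zeros arise in deconvolution with short kernels and in tomography with few directions [4].

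A *$d$-set instance* has $y=\mathbf 1$ and a binary dictionary with distinct columns, each containing exactly $d$ ones. Approximation ratios refer to the objective value, except for $(\ell_0C')$ and $(\ell_0C'+)$. There, ratio $\rho$ means using at most $\rho K$ atoms with a residual no larger than the optimal one. Assuming P ≠ NP, we obtain the following answers.

- For non-negative dictionaries with at most $d\ge3$ non-zeros per atom, the best polynomial-time ratio for each non-negative problem is exactly $d$. The lower bound already holds on $d$-set instances, with $\lambda$ small enough in the penalized case.
- On 3-set instances with $\lambda$ and $\epsilon$ given as input, the best ratio is 3 for $(\ell_0P)$, while $(\ell_0C)$ has no constant ratio.
- On 2-set instances with fixed $\lambda>0$, $(\ell_0P)$ is NP-hard if and only if $\lambda<1$, and $(\ell_0P+)$ if and only if $\lambda<2/15$. We also find both thresholds for every $\ell_p$ loss with rational $p\ge1$.

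Section II contains the approximation lower bounds and Section III the matching algorithm. Section IV treats 2-set instances, and Section V lists remaining questions.

## II. HARDNESS OF APPROXIMATING ℓ0 MINIMIZATION PROBLEMS

### A. Background on exact-cover instances

In a $d$-set instance, rows are elements and columns are subsets. The binary solutions of $Ax=\mathbf 1$ are the exact covers, and they use $m/d$ atoms. The analysis in [3] rests on counting uncovered elements:

$$\|\mathbf 1-Ax\|_2^2\ge m-d\|x\|_0.\tag{1}$$

By (1), $x=0$ solves $(\ell_0P)$ when $\lambda\ge d$, so the range $\lambda<3$ cannot be extended on 3-set instances. For general data the restriction disappears, because replacing $y$ by $cy$ amounts to replacing $\lambda$ by $\lambda/c^2$.

Inequality (1) also gives ratio $d$ for $(\ell_0P)$ on $d$-set instances, $d\ge2$. Let $x^*$ be optimal, with squared residual $r^*$ and cost $F^*$. If $\lambda\ge1$, the zero vector costs $m\le r^*+d\|x^*\|_0\le dF^*$. If $\lambda<1$, a least-squares solution supported on independent columns costs at most
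$$r^*+\lambda m\le(1+\lambda)r^*+d\lambda\|x^*\|_0\le dF^*.$$

### B. Existing analyses of approximability

For unrestricted dictionaries, almost-polynomial lower bounds are known under quasi-polynomial hardness assumptions [5–7]. Additive gaps for penalized problems appear in [8]. More recently, Hair and Sahai [9] proved $n^{1-\varepsilon}$ hardness for the sparsest non-zero kernel vector, and Lin *et al.* [10] gave a conditional lower bound in terms of the restricted condition number. None of these determines the ratio for a prescribed number of non-zeros per atom.

For 3-set instances, the gap version of 3-dimensional matching [11] gives some constant above 1. An argument that only uses the support of $x$ as a cover cannot go beyond $4/3$ unless P = NP, since 3-set cover is approximable within that ratio [12]. Reaching 3 requires the equations themselves.

We use the linear encoding of Label Cover from [5], together with two classical facts.

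*Label Cover* [13–15]. An instance consists of a biregular bipartite graph $(U,V,E)$, an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges. The alphabet and the degrees depend only on $\eta$.

*Erdős's inequality* [16]. Among the subsets of a list of $j$ non-zero reals, the fraction with a prescribed sum is at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$.

### C. New analysis of exact-cover instances

**Theorem II.1.** *Fix $d\ge3$ and $0<\delta<1$. There is $\gamma>0$ such that it is NP-hard to distinguish the following cases on $d$-set instances:*

*(Y) $Ax=\mathbf 1$ has a binary solution;*

*(N) every $x\in\mathbb R^n$ with $\|\mathbf 1-Ax\|_2^2\le\gamma m$ has $\|x\|_0\ge(1-\delta)m$.*

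Put $\alpha=\delta/4$, $L=\lceil d/\alpha^2\rceil$ and $\eta=\alpha/L$. We build an instance from Label Cover, then verify (Y) and (N) in turn.

*1) Construction of the instance:* Every row will state that a sum of distinct variables equals 1. Introduce variables $\mu_{w,a}$ for $w\in U\cup V$ and $a\in\Sigma$. For each $u\in U$ and each map $c:\Sigma\to\{1,\dots,d\}$, introduce a *ring* of variables $z_{u,c,i}$, $i\in\mathbb Z/N\mathbb Z$. Here $N\ge2d$ is a multiple of $d$ chosen below.

Write each of the following equations $d$ times:

$$\sum_a\mu_{w,a}=1\qquad(w\in U\cup V),\tag{2}$$

$$\sum_{a:\,\pi_e(a)=b}\mu_{u,a}+\sum_{b'\ne b}\mu_{v,b'}=1\qquad(e=(u,v),\ b\in\Sigma),\tag{3}$$

$$z_{u,c,i}+\sum_{a:\,c(a)\ne i}\mu_{u,a}=1\qquad(1\le i\le d).\tag{4}$$

For every ring, write once each of the $N$ equations

$$z_{u,c,i+1}+\dots+z_{u,c,i+d}=1.\tag{5}$$

Subtracting consecutive equations shows that solutions of (5) are $d$-periodic.

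The number of occurrences of each variable is a positive multiple of $d$. While some variable $t$ occurs at least $2d$ times, we *split* it. Replace $t$ by a new variable $t'$ in $d-1$ of its equations, and by a new variable $t''$ in two others. With a third new variable $\bar t$, add
$$t+\bar t=1,\qquad t'+\bar t=1,\qquad\text{and } d-2 \text{ copies of } t''+\bar t=1.$$
Since $d\ge3$, these equations force $t=t'=t''$. Each new variable occurs exactly $d$ times, and $t$ loses $d$ occurrences. At the end, every column has $d$ ones. Duplicate columns can then be deleted without affecting (Y) or (N), so we analyze the matrix before that deletion.

Let $R=|U|d^{|\Sigma|}$ be the number of rings. There are at most $CR$ equations other than (5), where the constant $C$ does not depend on $N$. Choose a constant $N\ge C/\alpha$. Then

$$RN\ge(1-\alpha)m,\qquad m=O(|U|).\tag{6}$$

*2) Construction of an exact cover from a satisfying labeling:* Let $a_w$ be the label of $w$. Set $\mu_{w,a}=1$ when $a=a_w$, and $z_{u,c,i}=1$ when $i\equiv c(a_u)\pmod d$. Set the other original variables to zero. This solves (2)–(5), and it extends to a binary solution after each splitting.

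*3) Lower bound on the support in the unsatisfiable case:* Suppose that no labeling satisfies more than a fraction $\eta$ of the edges, and let $\|\mathbf 1-Ax\|_2^2\le\gamma m$.

For $u\in U$, let $\mathcal E_u$ be the subsystem consisting of:

- equations (2) for $u$ and its neighbors, and (3) for the edges at $u$;
- equations (4) and (5) for $u$;
- all equations added when splitting the original variables of these equations.

These subsystems have bounded size, and each equation belongs to boundedly many of them.

Up to renaming, only finitely many linear systems arise by deleting variables from some $\mathcal E_u$. Each inconsistent one has residual bounded away from zero. For each consistent one, the distance to the solution set is at most a constant times the residual norm. Hence there is a constant $\kappa>0$ with the following property. If $x$ has squared residual below $\kappa$ on $\mathcal E_u$, then $\mathcal E_u$ has an exact solution that vanishes wherever $x$ does and differs from $x$ by less than $1/(2|\Sigma|)$ in every coordinate.

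Call such a vertex $u$ *good*. Denote its exact solution by $(\tilde\mu,\tilde z)$, and put $L_u=\{a:\tilde\mu_{u,a}\ne0\}$. By (6), a small enough constant $\gamma$ ensures that all but $\alpha|U|$ vertices are good.

*a) Good vertices with $|L_u|\le L$.* Give each $v\in V$ a label $b_v$ maximizing the coordinate $\mu_{v,b}$ of $x$. Let $u$ be a good neighbor of $v$, along an edge $e$. By (2), some $\tilde\mu_{v,b}$ is at least $1/|\Sigma|$. The coordinate $\mu_{v,b_v}$ of $x$ therefore exceeds $1/(2|\Sigma|)$, and so $\tilde\mu_{v,b_v}>0$. Equations (2) and (3) give
$$\tilde\mu_{v,b_v}=\sum_{a:\,\pi_e(a)=b_v}\tilde\mu_{u,a}.$$
Thus some label in $L_u$ satisfies $e$. When $|L_u|\le L$, a single label satisfies at least a fraction $1/L$ of the edges at $u$. There are consequently at most $L\eta|U|=\alpha|U|$ such vertices.

*b) Good vertices with $|L_u|>L$.* For $1\le i\le d$, equations (2) and (4) give
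$$\tilde z_{u,c,i}=\sum_{a:\,c(a)=i}\tilde\mu_{u,a}.$$
Choose $c$ uniformly at random, fix another color $i'$, and condition on $J=\{a\in L_u:c(a)\in\{i,i'\}\}$. The size of $J$ is binomial with parameters $|L_u|$ and $2/d$. By Erdős's and Jensen's inequalities,
$$\Pr(\tilde z_{u,c,i}=0)\le\Big(\mathbb E\frac1{|J|+1}\Big)^{1/2}\le\Big(\frac d{2L}\Big)^{1/2}\le\alpha.$$
By periodicity, at least a fraction $1-\alpha$ of the ring variables of $u$ are non-zero in $\tilde z$, hence in $x$.

Case b) covers at least $(1-2\alpha)|U|$ vertices. With (6), we obtain $\|x\|_0\ge(1-2\alpha)(1-\alpha)^2m\ge(1-\delta)m$. ∎

**Corollary II.2.** *Fix $d\ge3$ and $1\le\rho<d$. On $d$-set instances, all six problems are NP-hard to approximate within $\rho$. This holds for every fixed $\epsilon\ge0$, for $K=m/d$, and for every sufficiently small fixed $\lambda>0$. If constant data $y=c\mathbf 1$ are allowed, it holds for every fixed $\lambda>0$.*

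Indeed, choose $\delta$ with $d(1-\delta)>\rho$. Taking disjoint copies of the Label Cover instance ensures $\gamma m\ge\epsilon^2$, which settles the constrained problems. For $\lambda\le\gamma$, the penalized optimum is at most $\lambda m/d$ in case (Y) and at least $\lambda(1-\delta)m$ in case (N). The witness in (Y) is non-negative, while (N) covers all real vectors. The last assertion follows by scaling. ∎

### D. New analysis of the signed constrained problems

When the tolerance may grow with the instance, cancellations make the signed constrained problems much harder than the penalized one.

**Theorem II.3.** *On 3-set instances with $\epsilon$ or $K$ given as input, $(\ell_0C)$ and $(\ell_0C')$ are NP-hard to approximate within any constant ratio.*

*1) Construction of the instance:* Take a matrix $B$ with $m_0$ rows from Theorem II.1, with $\delta=1/2$ and $d$ large. We define elements, triplets, and an auxiliary value $w_i$ for each element.

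Create hubs $h_0,\dots,h_{m_0}$ of value 3. For each column $j$ of $B$, create a cycle of $46d$ new elements of value 0, with edges alternately marked $+$ and $-$. Complete each edge to a triplet with a hub. The $d$ hubs $h_i$ with $B_{ij}=1$ go to $d$ distinct positive edges, and all other edges receive $h_0$.

Attach to $h_0$ a total of $m_0+1$ copies of the following gadget. Its new elements are $a,b$ of value 0, $c$ of value 2, $o_0,\dots,o_3$ of value 1, and $l_1,\dots,l_{32}$ of value $1/2$. Its 23 triplets are listed with coefficients for later use.

| Triplets | Coefficient |
|---|---|
| $\{h_0,a,b\}$ | $3$ |
| $\{a,c,o_0\}$ and $\{b,c,o_0\}$ | $-3$ |
| $\{c,l_{2k-1},l_{2k}\}$, $1\le k\le16$ | $1/2$ |
| $\{o_0,o_i,o_j\}$, $1\le i<j\le3$ | $7/3$ |
| $\{o_1,o_2,o_3\}$ | $-11/3$ |

These coefficients reproduce $w$ on the new elements and contribute 3 to $h_0$.

Every triplet has total value 3, so $A^T(\mathbf 1-w)=0$. It follows that
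$$\|\mathbf 1-Ax\|_2^2=\|w-Ax\|_2^2+m-\|w\|_2^2.$$
The quantity $m-\|w\|_2^2$ is the number of cycle elements plus $15(m_0+1)$. Add elements of value 0, lying in no triplet, until it is a perfect square $\epsilon^2$. Then $\|\mathbf 1-Ax\|_2\le\epsilon$ if and only if $Ax=w$.

*2) Construction of a sparse solution in case (Y):* Let $t$ be three times a binary solution for $B$. Use the coefficients $\pm t_j$ on cycle $j$, following the marks, and the tabulated coefficients on the gadgets. Each hub $h_i$ with $i\ge1$ receives 3. The hub $h_0$ receives $-d\sum_jt_j+3(m_0+1)=3$. Thus $Ax=w$, with
$$\|x\|_0=46m_0+23(m_0+1)\le92m_0=:K.$$

*3) Lower bound in case (N):* If $Ax=w$, the cycle elements force alternating coefficients $\pm t_j$. The hubs $h_1,\dots,h_{m_0}$ then force $Bt=3\cdot\mathbf 1$. Hence $\|x\|_0\ge46d\cdot m_0/2=dK/4$. Since $d$ is arbitrary, the theorem follows. ∎

## III. APPROXIMABILITY OF NON-NEGATIVE ℓ0 MINIMIZATION PROBLEMS

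Algorithms for non-negative dictionaries without coherence assumptions were given in [17, 18] for the $\ell_1$ error. They allow both extra atoms and extra error. We allow no extra error.

When $Ax=y$ is required, ratio $d$ follows from counting the support of a basic solution, as in fixed-charge transportation [19]. The difficulty with a residual is to decide which rows to fit. For this we use the $k$-support norm [20], in the majorization form of [21], applied to $Ax$ rather than to $x$.

**Theorem III.1.** *Given $A\ge0$, arbitrary $y$ and an integer $0\le s\le m$, one can compute in polynomial time a vector $\hat x\ge0$ with $\|\hat x\|_0\le s$ and*
$$\|y-A\hat x\|_2\le\|y-Ax\|_2\quad\text{for all }x\ge0\text{ with }\|Ax\|_0\le s.$$

We may assume that $s\ge1$ and that $A$ has no zero column. The proof solves one quadratic program and one linear program.

*1) Construction of a convex relaxation:* Let $S_k(z)$ be the sum of the $k$ largest entries of $z$. Consider

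$$\begin{aligned}q^*=\min_{x,u}\quad&\|y\|_2^2-2y^TAx+\|u\|_2^2\\ \text{s.t.}\quad&x\ge0,\quad u_1\ge\dots\ge u_s\ge0,\quad u_i=0\ \ (s<i\le m),\\&S_k(Ax)\le u_1+\dots+u_k\quad(1\le k\le m).\end{aligned}\tag{7}$$

The last constraints say that $u$ weakly majorizes $Ax$. By [22], every convex non-decreasing function $\beta$ on $[0,\infty)$ then satisfies

$$\sum_i\beta((Ax)_i)\le\sum_i\beta(u_i).\tag{8}$$

In particular, the objective of (7) is at least $\|y-Ax\|_2^2\ge0$. Since $S_k(z)=\min_\theta\{k\theta+\sum_i(z_i-\theta)_+\}$, problem (7) is a convex quadratic program of polynomial size. An exact rational minimizer $(x^0,u)$ can be found in polynomial time [23].

Any $x\ge0$ with $\|Ax\|_0\le s$ is feasible together with the sorted vector $Ax$, and its objective is $\|y-Ax\|_2^2$. It therefore suffices to reach squared residual $q^*$ with $s$ atoms.

Put $z=Ax^0$. If $\|z\|_0\le s$, take a basic solution of $Ax=z$, $x\ge0$. Its columns are independent and, because $A\ge0$, vanish outside the support of $z$. There are at most $s$ of them, and we are done. Assume from now on that $\|z\|_0>s$.

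*2) Construction of a linear bound:* Choose $\tau>0$ such that $\sum_i\min(1,z_i/\tau)=s$. This number is rational and is found by sorting $z$. Put $T_i=\max(z_i,\tau)$, so that $\sum_iz_i/T_i=s$.

Define $\beta(t)=2\tau t$ for $t\le\tau$ and $\beta(t)=t^2+\tau^2$ otherwise. This function is convex and increasing, with $\beta(0)=0$ and $\beta(t)\le t^2+\tau^2$. Moreover, $\beta(z_i)=T_iz_i+\tau^2z_i/T_i$. Applying (8) and canceling $s\tau^2$ gives

$$\sum_iT_iz_i\le\|u\|_2^2.\tag{9}$$

*3) Construction of a sparse solution:* Let $\hat x$ be a vertex minimizing $\sum_i(T_i-2y_i)(Ax)_i$ over the polytope
$$x\ge0,\qquad Ax\le T,\qquad\sum_i(Ax)_i/T_i\le s.$$
This polytope contains $x^0$, and $(Ax)_i^2\le T_i(Ax)_i$ holds on it. Hence, by (9),
$$\|y-A\hat x\|_2^2\le\|y\|_2^2+\sum_i(T_i-2y_i)z_i\le q^*.$$

Let $I=\{i:(A\hat x)_i=T_i\}$. The last constraint gives $|I|\le s$. At a vertex, the active constraints restricted to the support have rank $\|\hat x\|_0$. If $|I|<s$, this rank is at most $|I|+1\le s$. If $|I|=s$, then $A\hat x$ vanishes outside $I$, and so do all the columns it uses. On those columns, the last constraint is a combination of the rows in $I$. The rank is again at most $s$. ∎

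**Corollary III.2.** *For non-negative dictionaries with at most $d$ non-zeros per column and arbitrary data, $(\ell_0C+)$, $(\ell_0C'+)$ and $(\ell_0P+)$ are approximable within $d$ in polynomial time. For each $d\ge3$, no smaller constant ratio is possible unless P = NP.*

Run Theorem III.1 for $s=0,\dots,m$ and keep the best admissible output. If $x^*$ is optimal, the run with $s=\|Ax^*\|_0\le d\|x^*\|_0$ already achieves ratio $d$. The lower bound is Corollary II.2. ∎

## IV. HARDNESS OF PENALIZED PROBLEMS WITH TWO NON-ZEROS PER ATOM

### A. Statement of the thresholds

In a 2-set instance, $A$ is the incidence matrix of a graph $G$. Following [3], we allow an $\ell_p$ loss and minimize
$$F(x)=\|\mathbf 1-Ax\|_p^p+\lambda\|x\|_0.$$
Define
$$\phi(a,b)=\frac{|a-b|^p}{(a+b)^{p-1}},\qquad g(t)=\phi(1,t),$$
$$\Lambda_p=\max_{k=1,2,\dots}\big[g(k)+g(k+1)-2g(k+\tfrac12)\big].$$

For $p>1$ and $t\ge1$, we have $g'(t)=p\xi^{p-1}-(p-1)\xi^p$ with $\xi=(t-1)/(t+1)$. This derivative increases strictly from 0 to 1, so the maximum is attained and $0<\Lambda_p<1/2$. For $p=1$ the bracket vanishes, and for $p=2$ it equals $4/[(k+1)(k+2)(2k+3)]$. Thus $\Lambda_1=0$ and $\Lambda_2=2/15$.

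**Theorem IV.1.** *Fix rationals $p\ge1$ and $\lambda>0$. On 2-set instances:*

*(i) minimizing $F$ over $\mathbb R^n$ is NP-hard if $\lambda<1$ and polynomial if $\lambda\ge1$;*

*(ii) minimizing $F$ over $x\ge0$ is NP-hard if $\lambda<\Lambda_p$ and polynomial if $\lambda\ge\Lambda_p$.*

By *components* of $x$ we mean those of the spanning subgraph formed by its support. In a bipartite component with sides of sizes $a$ and $b$, the entries of $Ax$ have the same sum on both sides. By Hölder's inequality, its contribution to $F$ is at least

$$\lambda(a+b-1)+\phi(a,b).\tag{10}$$

For $p>1$, equality requires a tree on each side of which $Ax$ is constant.

### B. Analysis of the signed problem

*1) Algorithm for $\lambda\ge1$:* A component with $v\ge2$ vertices costs at least $\lambda(v-1)\ge\lambda+v-2$. The right side is the cost of keeping just one of its edges, with coefficient 1. So a maximum matching is optimal for $1\le\lambda<2$, and $x=0$ is optimal for $\lambda\ge2$.

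*2) Reduction for $\lambda<1$:* As in [8], we start from 3-Partition. Given positive integers $\alpha_1,\dots,\alpha_{3q}$ in unary, with sum $qB$, it is NP-hard to decide whether they split into $q$ groups of sum $B$ [24]. Let $T$ be the least integer exceeding $\max\{6q/(1-\lambda),(20qB)^{\lceil p\rceil}\}$.

Take a complete bipartite graph on hubs $u_1,\dots,u_{3q}$ and $v_1,\dots,v_q$. Attach $T\alpha_i+1$ leaves to $u_i$ and $TB+1$ leaves to $v_j$. Then $m\le10qBT$. Let $\sigma$ equal $+1$ on the side of the bipartition containing the $v_j$, and $-1$ on the other side. The sum of $\sigma$ over a hub and its leaves, which we call its weight, is $T\alpha_i$ or $-TB$.

A valid partition gives a spanning forest of $q$ trees, each with equal sides. On such a tree, $\mathbf 1$ lies in the range of the incidence matrix. Hence $\min F\le\lambda(m-q)$.

Conversely, let $F(x)\le\lambda(m-q)$. Suppose that $x$ has $t$ isolated leaves and $s\le4q$ components $Q$ containing hubs. Summing (10) gives
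$$(1-\lambda)t+\sum_Q\frac{|\sigma(Q)|^p}{m^{p-1}}\le\lambda(s-q)\le3q.$$
Therefore $s\ge q$, $t<T/2$, and $|\sigma(Q)|\le10qB\,T^{1-1/p}<T/2$. The total weight of the hubs in $Q$ is a multiple of $T$ within distance $t$ of $\sigma(Q)$, so it is zero. Every $Q$ thus contains some $v_j$, and exactly one because $s\ge q$. The components give a valid partition, which proves (i). ∎

### C. Algorithm for the non-negative problem

Let $\lambda\ge\Lambda_p$. The solutions in Section IV-B.1 are non-negative, so we may assume $\lambda<1$. We reduce to a packing problem and solve it by matching theory, in the tradition of [25, 26].

*1) A splitting inequality:* For integers $1\le a\le b$, write $b=ka+j$ with $0\le j<a$. Then

$$(a-j)g(k)+jg(k+1)\le\phi(a,b)+(a-1)\Lambda_p.\tag{11}$$

To see this, put $\Delta(\theta)=(1-\theta)g(k)+\theta g(k+1)-g(k+\theta)$. This function is concave on $[0,1]$, vanishes at both ends, and has $2\Delta(1/2)\le\Lambda_p$. Concavity gives $\Delta(\theta)\le\max(\theta,1-\theta)\Lambda_p$. The left side of (11) equals $\phi(a,b)+a\Delta(j/a)$. This proves (11) for $j\ge1$, and the case $j=0$ follows from $\Delta(0)=0$.

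*2) Structure of a minimizer:* We claim that some minimizer has only the following components, called *pieces*:

- isolated vertices, of cost 1;
- stars with $k\ge1$ leaves and coefficients $2/(k+1)$, of cost $\lambda k+g(k)$;
- odd cycles of length $\ell$ with coefficients $1/2$, of cost $\lambda\ell$.

Let $p>1$ and let $x$ be a minimizer. Its columns are independent, since otherwise a coefficient could be removed while keeping $Ax$ fixed and $x\ge0$. Each component is therefore a tree or has a single cycle, which is odd. Stationarity in the positive coefficients shows that the residuals at the two ends of each support edge are opposite.

In a component with an odd cycle, the residual thus vanishes. A pendant edge would have coefficient 1, which excludes any other edge at its ends. So the component is just the cycle.

In a tree with sides $1\le a\le b$, the vector $Ax$ is constant on each side. After rescaling, the coefficients sum to 1 at each of the $b$ vertices and to $b/a$ at each of the $a$ vertices. By total unimodularity, some subgraph has degree 1 at the former and degree $k$ or $k+1$ at the latter, where $k=\lfloor b/a\rfloor$. It consists of $a$ stars and has $a-1$ fewer edges. By (11), replacing the tree with these stars does not increase $F$.

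For $p=1$, lowering a coefficient at a vertex with $(Ax)_v>1$ does not increase $F$. We may then assume $Ax\le\mathbf 1$, where the loss is linear. Replace $x$ by an optimal vertex of the fractional matching polytope of its support. Such a vertex consists of disjoint edges with coefficient 1 and odd cycles with coefficients $1/2$ [26]. This proves the claim.

Subtract $\lambda/2$ per vertex from all costs. An odd cycle now costs $\lambda\ell/2$, and a star costs $h(k)=g(k)+\lambda(k-1)/2$, where $k=0$ denotes an isolated vertex. Single edges cost zero and all other pieces have positive cost. On $k\ge1$, the function $h$ is convex and strictly increasing.

*3) Relation to maximum matchings:* A *trace* of a partition into pieces is a matching formed by one edge of each star and a maximum matching of each cycle. We show that the traces of an optimal partition are maximum matchings of $G$.

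Otherwise, choose a trace and an augmenting path $P$ for it, with $P$ as short as possible over all traces.

*a) Cycles.* Suppose that an inner vertex of $P$ lies on a cycle piece. That piece has only one exposed vertex, so an end of $P$ lies outside it. Follow $P$ from that end to its first vertex on the cycle, and rematch the cycle to expose this vertex. This gives a shorter augmenting path, a contradiction.

*b) Stars.* Suppose that $P$ contains the matched edge of a star with at least two leaves. Orient $P$ so that the matched leaf precedes the center, and call its first vertex $v_0$. If the star has an exposed leaf other than $v_0$, match the center to it. The part of $P$ ending at the formerly matched leaf is then a shorter augmenting path. So the star has exactly two leaves, one of which is $v_0$, and all its vertices lie on $P$.

Thus every piece meeting the interior of $P$ has all its vertices on $P$. The other pieces meet $P$ only in exposed vertices. Deleting those vertices leaves an empty piece, a smaller star, or a perfectly matchable path. Covering $P$ by single edges now strictly lowers the total cost, a contradiction.

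*4) Reduction to a flow problem:* Let $D$ be the set of vertices exposed by some maximum matching, and let $W$ be the set of their neighbors outside $D$. These sets are computable in polynomial time. The Gallai–Edmonds theorem [26] states that:

- each component $H$ of $G[D]$ has a perfect matching after any one vertex is deleted;
- $G-D-W$ has a perfect matching;
- every maximum matching matches all but one vertex of each $H$ inside $H$, and matches $W$ into distinct components of $G[D]$.

Let $c(H)$ be the least of the following values: $h(0)$; $h(2)$, if $|H|\ge3$; and $\lambda\ell/2$, for each odd cycle of length $\ell$ in $H$ whose deletion leaves a perfectly matchable graph. Only $\ell<2/\lambda$ matters, so $c(H)$ is computable in polynomial time.

Consider the following assignment problem. Each $H$ either pays $c(H)$ or is assigned to an adjacent vertex of $W$. Each $w\in W$ must receive $k_w\ge1$ components, and pays $h(k_w)$.

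An assignment gives a partition of the same cost. Each assigned component supplies one leaf and has the rest of its vertices matched. An unassigned component realizes $c(H)$ directly. For the value $h(2)$, delete a vertex, match the rest, and attach that vertex to a neighbor in $H$. Finally, match $G-D-W$.

Conversely, take an optimal partition and one of its traces. Isolated vertices, cycle vertices and leaves of stars with $k\ge2$ are exposed by some trace, so they lie in $D$. Each $w\in W$ is therefore the center of a star whose leaves lie in $D$. Each such leaf is the unique vertex of its component that is not matched internally. Assign that component to $w$.

Every unassigned $H$ has exactly one exposed vertex, whose piece lies inside $H$. This piece is an isolated vertex, a two-leaf star, or an odd cycle with the rest of $H$ matched. It costs at least $c(H)$. The two problems thus have the same optimum.

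The assignment problem is a minimum-cost flow problem with convex costs. Since $h(k+1)-h(k)\to1+\lambda/2>h(0)$, only bounded values of $k_w$ matter. All costs then belong to a fixed finite set of algebraic numbers, so the flow can be computed exactly in polynomial time. ∎

### D. Hardness of the non-negative problem

Let $0<\lambda<\Lambda_p$, so that $p>1$, and let $k$ attain the maximum defining $\Lambda_p$. Let $\mathcal T_k$ be the tree with two centers, one common neighbor of the centers, and $k$ leaves at each center. Take $G$ bipartite with sides $V_1,V_2$. A component has *type* $(a,b)$ if it has $a$ vertices in $V_1$ and $b$ in $V_2$.

*1) A lower bound attained only by $\mathcal T_k$:* Let $\psi_0$ be the linear form tangent to $\phi$ at $(2,2k+1)$. By homogeneity and the strict convexity of $|\cdot|^p$, we have $\phi\ge\psi_0$, with equality only on the ray through that point.

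Let $\psi_1$ be the linear form equal to $\phi-\Lambda_p$ at $(1,k)$ and $(1,k+1)$. By the choice of $k$, this equality also holds at $(2,2k+1)$. For $a\ge1$, we have $\psi_1(a,b)=a\chi(b/a)-a\Lambda_p$, where $\chi$ is the affine function agreeing with $g$ at $k$ and $k+1$. Every type satisfies $\phi-\Lambda_p\ge\psi_1$:

- If $1\le a\le b$, use (11) and the fact that $g\ge\chi$ at positive integers.
- If $b<a$, use $\chi(b/a)\le\chi(1)\le g(1)=0$.
- If $(a,b)=(0,1)$, use $\Lambda_p+\psi_1(0,1)=2[g(k+1)-g(k+\frac12)]\le1$.

Put $\theta=\lambda/\Lambda_p$ and $\psi=(1-\theta)\psi_0+\theta\psi_1$. Then $\phi-\lambda\ge\psi$ for every type. Equality requires $(a,b)=r(2,2k+1)$. On this ray the difference is $(r-1)\lambda$, so $r=1$. Summing (10) gives

$$F(x)\ge\lambda m+\psi(|V_1|,|V_2|).\tag{12}$$

Suppose that equality holds for some $x\ge0$. Every component is then a tree of type $(2,2k+1)$, with $Ax$ constant on each side. Its two vertices in $V_1$ have exactly one common neighbor. Rescale so that pendant edges have coefficient 1. The edges at the common neighbor have coefficients in $(0,1)$, and the coefficients at each center sum to $k+\frac12$. Hence the tree is $\mathcal T_k$.

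Conversely, $\mathcal T_k$ attains (10) with coefficient $4/(2k+3)$ on its pendant edges and half that value on the other two. So (12) is attained if and only if the vertices of $G$ can be partitioned into copies of $\mathcal T_k$ with centers in $V_1$.

*2) Hardness of this partition problem:* It suffices to treat $k=1$, where $\mathcal T_1$ is the five-vertex path. The general case follows by attaching $k-1$ leaves to every vertex of $V_1$. We reduce from 3-dimensional matching on $X\times Y\times Z$ [24], with gadgets in the style of [27].

An $X$-*tile* is one vertex of $V_2$, called its port. A $Y$-tile or $Z$-tile is a port in $V_1$ with one pendant neighbor. Create one tile for each element. For each triple, create three private tiles, one of each kind, and join the $X$-port to the other two ports. These three tiles form a five-vertex path.

For each position in each triple, add a *connector*. This is a path starting at a pendant vertex in $V_2$, with four vertices for position $X$ and three for positions $Y$ and $Z$. Join its last vertex to the ports of the corresponding private tile and element tile.

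In any partition into five-vertex paths, the pendant vertices force each connector to form a path with exactly one whole tile. Every element tile must be absorbed in this way, since it is too small to stand alone. The unabsorbed private tiles of a triple must contain zero or five vertices in total. So the connectors of a triple absorb either all three private tiles or all three element tiles. The triples of the second kind form a perfect 3-dimensional matching. Conversely, every such matching gives a partition by the same rule.

This completes the proof of Theorem IV.1. ∎

## V. CONCLUSION

Exact-cover instances with $d\ge3$ support gaps arbitrarily close to $d$. For the non-negative least-squares problems, this ratio is achieved on every non-negative dictionary with at most $d$ non-zeros per atom. Although signed and non-negative problems are both NP-hard [3], they can differ on the same instances: in approximability for 3-sets, and in exact complexity for 2-sets with $2/15\le\lambda<1$.

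Two questions remain. First, our penalized lower bound approaches 3 on all-one data only as $\lambda$ decreases to zero. We have not determined the best ratio on 3-set instances at a given $\lambda\in(0,3)$. Second, Theorem II.1 rules out saving a fixed fraction of the $m$ atoms of a basic solution, unless P = NP. It would be interesting to know how many atoms can be saved in polynomial time when an exact cover exists.
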